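# STRONG CONVERGENCE OF MULTIPLIERS AND SHARP ERROR ESTIMATES FOR CONTACT PROBLEMS WITH A GIVEN FRICTION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

When an elastic body is pressed against a rough rigid support, the friction forces are often of as much interest as the displacements. In the model with a given friction (Tresca's model) these forces are $-g\lambda$, where $g$ is the friction bound and $\lambda$ is a Lagrange multiplier. Haslinger and Tvrdý [1] approximated the plane problem by linear finite elements and left the set of multipliers undiscretized, so that the friction functional is evaluated exactly. They proved that the discrete multipliers converge weakly in $L^2$ ([1], Theorem 4.1). For a solution in $H^2$ they stated the energy error $O(h^{3/4})$, and $O(h)$ under further assumptions, which include a finite number of contact and stick–slip transitions ([1], Theorem 2.2). Optimal rates without such assumptions have since been obtained for the frictionless problem (see [2]) and for other discretizations of friction (see [3], [4]). We know of no such result for the method of [1], nor of any result on the strong convergence of its multipliers.

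The aim of this paper is to strengthen both theorems, with no assumption on the structure of the contact and stick zones. For every bounded $g$ we prove the rate $O(h^{r-1})$ if $u\in H^r$, $3/2<r<2$, and $O(h|\log h|^{1/2})$ if $u\in H^2$. The logarithm cannot be improved, even for $g$ Hölder continuous with any given exponent below $1/2$. It disappears if $g\in H^{1/2}$ and the elastic coefficients are Lipschitz.

The main attention is paid to the multipliers, which are in general not unique. We assume that $u\in H^2$, that the coefficients are Lipschitz, and that $g\in H^{1/2}$ is bounded away from zero. We also assume that the contact boundary is one segment, separated from the parts with prescribed displacements, and that its edges have length comparable with $h$. Then some discrete multiplier has $L^1$-error $o(h^{1/2})$, and the multiplier of least norm has $L^2$-error $o(h^{1/4})$. If $g$ is allowed to vanish at two points, strong convergence can fail for every choice of multipliers.

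## 1. SETTING OF THE PROBLEM

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain with Lipschitz boundary. The boundary is divided into parts $\Gamma_u,\Gamma_\tau,\Gamma_0,\Gamma_K$, each a finite union of segments, with $\Gamma_u$ and $\Gamma_K$ non-empty. The closed segments forming $\Gamma_K$ will be called *sides*. Subscripts $n,t$ denote normal and tangential components. We set

$$V=\{v\in (H^1(\Omega))^2\mid v=0\text{ on }\Gamma_u,\ v_n=0\text{ on }\Gamma_0\},\qquad K=\{v\in V\mid v_n\le0\text{ on }\Gamma_K\},$$

$$a(u,v)=\int_\Omega c_{ijkl}\,\varepsilon_{kl}(u)\varepsilon_{ij}(v)\,dx,\qquad L(v)=\int_\Omega F\cdot v\,dx+\int_{\Gamma_\tau}P\cdot v\,ds,\qquad j(v)=\int_{\Gamma_K}g|v_t|\,ds .$$

Here $\varepsilon(v)$ is the strain tensor, $F$ and $P$ are square integrable, and $0\le g\in L^\infty(\Gamma_K)$. The coefficients $c_{ijkl}$ are bounded and measurable and satisfy the usual conditions of symmetry and ellipticity. We write $\|\cdot\|_r$ for the norm of $(H^r(\Omega))^2$. By Korn's inequality, $\|v\|_a=a(v,v)^{1/2}$ is equivalent to $\|v\|_1$ on $V$.

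Let $\{\tau_h\}$ be a regular family of triangulations, $h$ being the largest diameter of a triangle. The endpoints of all the above segments are supposed to be nodes. Let $V_h\subset V$ consist of the continuous piecewise linear fields and let $K_h=K\cap V_h$. We denote by $I_h$ the nodal interpolation and by $R_h$ the $a$-orthogonal projection of $V$ onto $V_h$.

**Definition 1.1.** The solution $u$ and its approximation $u_h$ are the unique minimizers of $\mathcal J(v)=\frac12a(v,v)-L(v)+j(v)$ over $K$ and $K_h$, respectively.

Put $\Psi(v)=a(u,v)-L(v)+j(v)$. The variational inequality for $u$ says that

$$\Psi(u)=0,\qquad \Psi(v)\ge0\quad\forall v\in K. \tag{1.1}$$

If $w=u$ or $w=R_hu$, then $\mathcal J(v)-\frac12\|v-w\|_a^2-\Psi(v)$ is constant on $V_h$. This gives the following form of Falk's lemma (see [5]):

$$\|u_h-w\|_a^2+2\Psi(u_h)\le\|v_h-w\|_a^2+2\Psi(v_h)\qquad\forall v_h\in K_h. \tag{1.2}$$

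For a function $\phi$ on an interval $\omega$, let $\bar\phi$ be its mean value and let

$$|\phi|_{\sigma,\omega}^2=\int_\omega\int_\omega\frac{|\phi(x)-\phi(y)|^2}{|x-y|^{1+2\sigma}}\,dx\,dy .$$

Directly from this definition,

$$\|\phi-\bar\phi\|_{L^2(\omega)}\le|\omega|^{1/2}|\phi|_{1/2,\omega}. \tag{1.3}$$

Let $\phi\in H^{1/2}(S)$, and let $\omega$ run through a family of subintervals of $S$ of length $O(h)$ with bounded overlap. The absolute continuity of the integral gives

$$\sum_\omega|\phi|^2_{1/2,\omega}\to0,\qquad h\to0_+. \tag{1.4}$$

The letters $C,c$ denote positive constants independent of $h$, and $\phi^\pm=\max(\pm\phi,0)$.

## 2. THE RATE OF CONVERGENCE OF DISPLACEMENTS

We first assume nothing more about the data.

**Theorem 2.1.** *Let $u\in(H^r(\Omega))^2$, $3/2<r\le2$. There exists $h_0>0$, depending on $u$, such that for $h<h_0$*

$$\|u-u_h\|_1^2+\Psi(u_h)\le\begin{cases}Ch^{2r-2}\|u\|_r^2,&r<2,\\ Ch^2|\log h|\,\|u\|_2^2,&r=2.\end{cases} \tag{2.1}$$

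*The constant $C$ does not depend on $F,P,g$.*

*Proof.* Let $S$ be a side and let $f$ be $u_n$ or $u_t$ on $S$. Then $f\in H^{1+\sigma}(S)$ with $\sigma=r-3/2$, and $f$ is continuous. Call a node of $S$ *critical* for $f$ if it belongs to a closed edge of $S$ on which $f$ has a zero. Choose $h_0\le e^{-4}$ so small that, for every $S$ and $f$, an endpoint of $S$ can be critical only if $f$ vanishes there.

Define $v_h\in V_h$ by modifying $I_hu$: at each node critical for $f$, replace the corresponding component by zero. The values at the endpoints of the sides are not affected.

Let $f_h$ be the component of $v_h$ corresponding to $f$. On a closed edge containing a zero of $f$ we have $f_h\equiv0$. On any other edge, $|f|$ has a positive minimum and $ff_h\ge0$. Hence $v_h\in K_h$, and for small $\vartheta>0$ we have

$$u-\vartheta v_h\in K,\qquad j(u-\vartheta v_h)=j(u)-\vartheta j(v_h).$$

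By (1.1), $0\le\Psi(u-\vartheta v_h)=-\vartheta\Psi(v_h)\le0$. Thus $\Psi(v_h)=0$.

We now estimate the values that were removed. Put $p=2/(1-2\sigma)$, $A=1$ if $\sigma<1/2$, and $p=|\log h|$, $A=p^{1/2}$ if $\sigma=1/2$. The Sobolev embedding gives

$$\|\phi\|_{L^p(S)}\le CA\|\phi\|_{H^\sigma(S)},\qquad \|\phi-\bar\phi\|_{L^p(J)}\le CA|\phi|_{\sigma,J} \tag{2.2}$$

for every interval $J\subset S$. The growth $p^{1/2}$ follows, after extension to $\mathbb R$, from the Hausdorff–Young and Hölder inequalities, because the $L^{2p/(p-2)}(\mathbb R)$-norm of $(1+|\xi|)^{-1/2}$ is at most $p^{1/2}$. The second constant is independent of $J$, since scaling produces the bounded factor $|J|^{1/p+\sigma-1/2}$.

Let $J$ be a connected component of $\{f\ne0\}$. A critical node $x\in J$ is the first or the last node in $J$, and it lies within distance $h$ of an endpoint of $J$ at which $f=0$. Therefore

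$$|f(x)|\le h^{1-1/p}\|f'\|_{L^p(J)}.$$

With at most two exceptions, $f$ vanishes at both endpoints of $J$. Then $f'$ has mean value zero on $J$, and the second inequality in (2.2) applies. For the exceptional components we use the first one. As the components are disjoint,

$$\sum_{x\text{ critical}}f(x)^2\le CA^2h^{2-2/p}\|f'\|^2_{H^\sigma(S)}\le CA^2h^{2r-2}\|u\|_r^2 .$$

In two dimensions the nodal basis functions have uniformly bounded $H^1$-norms, and their supports have bounded overlap. Hence $\|v_h-I_hu\|_1^2$ satisfies the same bound. Since $\|u-I_hu\|_1\le Ch^{r-1}\|u\|_r$, (2.1) follows from (1.2) with $w=u$. ∎

**Remark 2.1.** For frictionless contact, an interpolant set to zero near the contact zone was used in [6] (see also [7]), and the choice $p=|\log h|$ in [8]. The summation over the components of $\{f\neq0\}$ frees the estimate from any assumption on their number.

To remove the logarithm we introduce the hypothesis

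**(H1)** $u\in(H^2(\Omega))^2$, the $c_{ijkl}$ are Lipschitz, and $g\in H^{1/2}(S)$ for every side $S$.

Under (H1) the stress vector $T=T(u)$ belongs to $H^{1/2}$ on every side, and Green's formula yields

$$\Psi(v)=\int_{\Gamma_K}\big[(g+T_t)v_t^++(g-T_t)v_t^-+(-T_n)v_n^-\big]\,ds\qquad\forall v\in K. \tag{2.3}$$

The contact and friction conditions say that $\alpha\ge0$ and $\alpha f^+=0$ a.e. for each of the three pairs

$$(\alpha,f)=(g+T_t,\,u_t),\quad(g-T_t,\,-u_t),\quad(-T_n,\,-u_n). \tag{2.4}$$

**Theorem 2.2.** *If* (H1) *holds, then $\Psi(I_hu)=o(h^2)$ and $\|u-u_h\|_1=O(h)$.*

*Proof.* Fix a closed edge $e\subset\bar\Gamma_K$ and a pair from (2.4). Let $m$ be the slope of $I_hf$ on $e$, that is, the mean value of $f'$. Put $\kappa=\|f'-m\|_{L^2(e)}$. We claim that

$$\int_e\alpha\,(I_hf)^+\,ds\le3h\kappa\,\|\alpha-\bar\alpha\|_{L^2(e)}. \tag{2.5}$$

Let $E=\{x\in e\mid f(x)>0\}$. If $E=e$, then $\alpha=0$ and (2.5) is trivial. Otherwise

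$$\max_e I_hf\le\max_e f\le\int_E|f'|\,ds\le|m||E|+|E|^{1/2}\kappa .$$

As $I_hf$ has slope $m$, it exceeds $|E|^{1/2}\kappa$ only on a set of measure at most $|E|$. Hence $\psi=\min\big((I_hf)^+,h^{1/2}\kappa\big)$ satisfies

$$\int_e\psi\,ds\le2h|E|^{1/2}\kappa,\qquad\|\psi\|_{L^2(e)}\le h\kappa .$$

Where $\alpha>0$ we have $f\le0$. Since $|f-I_hf|\le h^{1/2}\kappa$, it follows that $(I_hf)^+=\psi$ there. Moreover, $\alpha=0$ on $E$ implies $\bar\alpha|E|^{1/2}\le\|\alpha-\bar\alpha\|_{L^2(e)}$. Writing $\alpha\psi=(\alpha-\bar\alpha)\psi+\bar\alpha\psi$, we obtain (2.5).

By (1.3), the right-hand side of (2.5) is at most $3h^2|\alpha|_{1/2,e}|f'|_{1/2,e}$. Summing and using (2.3) and (1.4), we get $\Psi(I_hu)=o(h^2)$. The error estimate follows from (1.2) with $v_h=I_hu$, $w=u$. ∎

**Remark 2.2.** Comparing both factors with the measure of the set on which one of them vanishes is the idea of Drouet and Hild [2]. Related bounds for products of edge means are given in [4]. In (2.5) the function $f$ may change sign.

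## 3. SADDLE-POINT FORMULATION AND NODAL FRICTION FORCES

Following [1], let

$$\Lambda=\{\mu\in L^2(\Gamma_K)\mid|\mu|\le1,\ \mu=0\text{ where }g=0\},\qquad\mathcal L(v,\mu)=\tfrac12a(v,v)-L(v)+\int_{\Gamma_K}g\mu v_t\,ds .$$

The functional $\mathcal L$ has a unique saddle-point $(u,\lambda)$ on $K\times\Lambda$, and $g\lambda=-T_t(u)$ ([1], Theorem 3.1). Its saddle-points on $K_h\times\Lambda$ are the pairs $(u_h,\mu)$ with $\mu$ in a non-empty set $M_h$. A function $\mu\in\Lambda$ belongs to $M_h$ if and only if

$$\int_{\Gamma_K}g\mu\,u_{h,t}\,ds=j(u_h),\qquad a(u_h,v-u_h)+\int_{\Gamma_K}g\mu\,(v-u_h)_t\,ds\ge L(v-u_h)\quad\forall v\in K_h. \tag{3.1}$$

In particular, $M_h$ is closed and convex, and $\mu=\operatorname{sign}u_{h,t}$ a.e. where $gu_{h,t}\ne0$.

In Sections 3 and 4 we suppose that

**(H2)** $\Gamma_K$ consists of one side, disjoint from $\bar\Gamma_u\cup\bar\Gamma_0$, and its edges have length at least $c_0h$, where $0<c_0\le1$.

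Let $x_0,\dots,x_N$ be the consecutive nodes on $\bar\Gamma_K$, with $N\ge2$, and let $\varphi_i$ be the corresponding nodal basis functions. Taking $v=u_h\pm\varphi_it$ in (3.1), and doing the same in the continuous problem, we find for every $\lambda_h\in M_h$

$$r_i:=\int_{\Gamma_K}g(\lambda_h-\lambda)\varphi_i\,ds=a(u-u_h,\varphi_it)=a(R_hu-u_h,\varphi_it). \tag{3.2}$$

Conversely, (3.1) involves $\mu$ only through the moments $\int g\mu\varphi_i\,ds$. Therefore

$$M_h=\Big\{\mu\in\Lambda\ \Big|\ \int_{\Gamma_K}g(\mu-\lambda)\varphi_i\,ds=r_i,\ i=0,\dots,N\Big\}. \tag{3.3}$$

The nodal averages $Q_h\phi=\sum_i\big(\int\phi\varphi_i\,ds\big/\int\varphi_i\,ds\big)\varphi_i$ of $\phi=g\lambda_h$ are thus the same for all $\lambda_h\in M_h$.

**Theorem 3.1.** *Let* (H2) *hold.*

(i) *If $u\in(H^r(\Omega))^2$ for some $r>3/2$, then $Q_h(g\lambda_h)\to g\lambda$ in $L^2(\Gamma_K)$.*

(ii) *If* (H1) *holds, then*

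$$\|u_h-R_hu\|_1=o(h),\qquad\sum_ir_i^2=o(h^2). \tag{3.4}$$

*In particular, $Q_h(g\lambda_h)-Q_h(g\lambda)\to0$ uniformly on $\Gamma_K$.*

*Proof.* By (3.2),

$$\sum_ir_i^2\le C\|u_h-R_hu\|_a^2\le C\|u_h-u\|_a^2. \tag{3.5}$$

In (i) we may suppose $r<2$. Theorem 2.1 then gives

$$\|Q_h(g\lambda_h-g\lambda)\|_{L^2(\Gamma_K)}^2\le Ch^{-1}\sum_i r_i^2=O(h^{2r-3}),$$

while $Q_h(g\lambda)\to g\lambda$ in $L^2(\Gamma_K)$. This proves (i). In (ii) it suffices, by (3.5), to prove the first relation in (3.4).

Put $\xi=R_hu-I_hu$, so that $\|\xi\|_1\le Ch\|u\|_2$. We first show that $\|\xi\|_0=o(h)$. For $\|f\|_0\le1$ let $z_f\in V$ solve $a(z_f,v)=\int_\Omega f\cdot v\,dx$ for all $v\in V$. By duality,

$$\|u-R_hu\|_0\le C\|u-R_hu\|_1\,\sup_f\inf_{v_h\in V_h}\|z_f-v_h\|_1 .$$

The functions $z_f$ form a precompact subset of $V$. Every element of $K$ is a limit of elements of $K_h$ (see [1], (2.4)), and $V=K-K$ under (H2). Hence the supremum tends to zero. As $\|u-I_hu\|_0=O(h^2)$, we get $\|\xi\|_0=o(h)$.

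Fix $\delta>0$ and a smooth function $\chi$, $0\le\chi\le1$, which equals one on $\Gamma_K$ and vanishes outside its $\delta$-neighbourhood. Let $U_\delta$ be the part of $\Omega$ within distance $2\delta$ of $\Gamma_K$. Since $\xi$ is piecewise linear,

$$\|\chi^k\xi-I_h(\chi^k\xi)\|_1\le C_\delta h\|\xi\|_1=O(h^2),\qquad k=1,2. \tag{3.6}$$

The product rule gives $\|\chi\xi\|_a^2=a(\xi,\chi^2\xi)+O(\|\xi\|_0^2)$. Further, $a(\xi,v_h)=a(u-I_hu,v_h)$ for all $v_h\in V_h$. Taking $v_h=I_h(\chi^2\xi)$ and using (3.6), we obtain

$$\|I_h(\chi\xi)\|_a^2=a(u-I_hu,\chi^2\xi)+o(h^2)\le Ch^2\|u\|_{H^2(U_\delta)}\|u\|_2+o(h^2),$$

with $C$ independent of $\delta$.

The field $v_h=R_hu-I_h(\chi\xi)$ coincides with $I_hu$ on $\Gamma_K$. Hence $v_h\in K_h$, and $\Psi(v_h)=o(h^2)$ by (2.3) and Theorem 2.2. Now (1.2) with $w=R_hu$ yields

$$\limsup_{h\to0_+}h^{-2}\|u_h-R_hu\|_a^2\le C\|u\|_{H^2(U_\delta)}\|u\|_2 .$$

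It remains to let $\delta\to0$. ∎

**Remark 3.1.** The compactness argument is that of Schatz and Wang [9], and the localization is that of Nitsche and Schatz [10]. For the scalar frictionless problem, comparison with a linear finite element solution was used in [7] and [11] to estimate errors in other norms than the energy norm.

## 4. STRONG CONVERGENCE OF MULTIPLIERS

Theorem 3.1 controls only the moments of $g\lambda_h$. To approximate $\lambda$ itself we must realize these moments by a function that is close to $g\lambda$ and still bounded by $g$. A linear correction of $g\lambda$ will not do, because there is no room for it where $|\lambda|=1$.

Let $\omega_i=[x_{i-2},x_{i+2}]$, indices outside $0,\dots,N$ being replaced by the nearest admissible one. Let $\bar\phi_i$ be the mean value of $\phi$ on $\omega_i$ and let $\operatorname{osc}_i\phi=\int_{\omega_i}|\phi-\bar\phi_i|\,ds$. Put

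$$q=g\lambda,\qquad\eta_i=\operatorname{osc}_ig+\operatorname{osc}_iq+\sum_{|k-i|\le2}|r_k|.$$

**Lemma 4.1.** *Let* (H2) *hold and let $g\ge g_0>0$. There exist $c_1,C>0$, depending only on $c_0$, such that if $\max_i\eta_i\le c_1g_0h$, then some $\lambda_h^*\in M_h$ satisfies*

$$\int_{\Gamma_K}g|\lambda_h^*-\lambda|\,ds\le C\sum_i\eta_i. \tag{4.1}$$

*Proof.* Take any $\lambda_h\in M_h$ and put $\tilde q=g\lambda_h$. By (3.3), it suffices to find $q^*$ with $|q^*|\le g$ and $\int q^*\varphi_k\,ds=\int\tilde q\varphi_k\,ds$ for all $k$, such that $\lambda_h^*=q^*/g$ satisfies (4.1).

*1. Classification of nodes.* Put $d=g-|q|\ge0$ and $d_i=\bar g_i-|\bar q_i|\ge0$. Choose $s_i=\pm1$ with $s_i\bar q_i=|\bar q_i|$. Then

$$\int_{\omega_i}|\phi-d_i|\,ds+\sum_{|k-i|\le2}|r_k|\le\eta_i\qquad\text{for }\phi=d\text{ and for }\phi=g-s_iq. \tag{4.2}$$

Call $x_i$ *loose* if $\eta_i<c_0hd_i/16$, and *tight* otherwise. For neighbouring nodes $x_i,x_k$ the set $\omega_i\cap\omega_k$ contains an edge, so (4.2) gives $c_0h|d_i-d_k|\le\eta_i+\eta_k$. Consequently,

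$$hd_i\le C\sum_{|k-i|\le1}\eta_k\qquad\text{if }x_i\text{ is tight or has a tight neighbour.} \tag{4.3}$$

We fix $c_1$ so small that $d_i\le c_0^2g_0/16$ at all such nodes.

Consider the maximal runs $x_a,\dots,x_b$ of consecutive loose nodes with $b\ge a+2$. Call $x_a$ a *junction* if $a>0$, and $x_b$ a junction if $b<N$. The remaining nodes of these runs are called *inner*, and so is an edge with two inner endpoints. Every junction has one tight and one inner neighbour.

Let $\nu_k\in\{1,2\}$ be the number of edges of $\Gamma_K$ at $x_k$. At each inner node we shall arrange that

$$\int_eq^*\varphi_k\,ds=\int_eq\varphi_k\,ds+r_k/\nu_k\qquad\text{for every edge }e\ni x_k. \tag{4.4}$$

At a node that is neither inner nor a junction, the moment of $\tilde q$ will be kept on each adjacent edge separately. At a junction, the sum of the two edge moments will be kept. Thus $q^*$ will have the required moments. On the edges that are not inner and contain no junction we set $q^*=\tilde q$.

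*2. Inner edges.* Let $e=[x_i,x_{i+1}]$ be inner. For an affine function $\ell$ on $e$ we have $\int_e\ell^2ds\ge\frac14|e|\|\ell\|_\infty^2$. By (4.2),

$$\int_ed\,\ell^2\,ds\ge\big(\tfrac14c_0hd_i-\eta_i\big)\|\ell\|_\infty^2\ge\tfrac18c_0hd_i\|\ell\|_\infty^2 .$$

Hence there is a unique affine $\ell$ with $\int_ed\,\ell\varphi_k\,ds=r_k/\nu_k$ for $k=i,i+1$. It satisfies $\|\ell\|_\infty\le8\eta_i/(c_0hd_i)\le1/2$. We set $q^*=q+d\ell$ on $e$. Then (4.4) holds on $e$. Since $\int_ed\,ds\le2hd_i$, we also have

$$|q^*|\le\tfrac12(g+|q|)\quad\text{on }e,\qquad\int_e|q^*-q|\,ds\le16\eta_i/c_0. \tag{4.5}$$

*3. Junctions.* We treat a junction $x_a$; the case of $x_b$ is symmetric. Put

$$D=hd_a,\qquad\mu=g-s_aq,\qquad\tilde\mu=g-s_a\tilde q .$$

We look for $\mu^*=g-s_aq^*$, with $0\le\mu^*\le2g$, on the edges $e=[x_{a-1},x_a]$ and $e'=[x_a,x_{a+1}]$.

Call a pair $(A,B)$ *attainable* on an edge if $A$ and $B$ are the moments, with respect to the left and the right basis function, of a function with values in $[0,2g]$. The attainable pairs form a convex set. This set contains $(A,A)$ for $0\le A\le D$, as a constant function shows.

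It also contains the square $\mathcal B=[c_0D/4,\,2D]^2$. Indeed, for $(A,B)\in\mathcal B$ the ratio $B/(A+B)$ lies in $[\gamma,1-\gamma]$, where $\gamma=c_0/16$. Take the subinterval whose centre has relative position $B/(A+B)$ in the edge and whose relative length is $2\gamma$. Spread the mass $A+B$ uniformly over it. The resulting function has the moments $A,B$, and its height is at most $32d_a/c_0^2\le2g_0$.

For $|k-a|\le1$ and an edge $\hat e\ni x_k$, put

$$m(\hat e,k)=\int_{\hat e}\mu\varphi_k\,ds-s_ar_k/\nu_k .$$

By (4.2), this number differs from $d_a|\hat e|/2$ by at most $\eta_a<c_0D/16$. Hence

$$c_0D/4\le m(\hat e,k)\le D,\qquad\int_{\Gamma_K}\tilde\mu\varphi_k\,ds=\sum_{\hat e\ni x_k}m(\hat e,k)\le2D. \tag{4.6}$$

Let $(A,B)$ be the moments of $\tilde\mu$ on $e$, and let $B'=\min(B,m(e,a))$. We prescribe the moments of $\mu^*$ as

$$(A,B')\quad\text{on }e,\qquad\Big(\int_{\Gamma_K}\tilde\mu\varphi_a\,ds-B',\ m(e',a+1)\Big)\quad\text{on }e'.$$

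These values obey the rules of Step 1. The second pair lies in $\mathcal B$ by (4.6), its first entry being at least $m(e',a)$.

The first pair is attainable as well. This is clear if $B'=B$. Otherwise $B'=m(e,a)<B$. If $A\ge B'$, the pair lies in $\mathcal B$. If $A<B'$, it is a convex combination of $(A,A)$ and $(A,B)$. The construction of $q^*$ is complete.

*4. The error on the remaining edges.* An edge $e$ that is not inner has an endpoint $x_i$ to which (4.3) applies. The functions $\mu=g-s_iq$ and $\mu^*=g-s_iq^*$ are non-negative on all of $\Gamma_K$. Summing over the two endpoints $x_k$ of $e$ and using (4.2), we get

$$\int_e|q^*-q|\,ds\le\sum_k\int_{\Gamma_K}(\mu+\mu^*)\varphi_k\,ds\le\sum_k\Big(2\int_{\Gamma_K}\mu\varphi_k\,ds+|r_k|\Big)\le4hd_i+5\eta_i .$$

Together with (4.3) and (4.5), this proves (4.1). ∎

**Theorem 4.1.** *Let* (H1) *and* (H2) *hold and let $g\ge g_0>0$. Then, as $h\to0_+$:*

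(i) *There exist $\lambda_h^*\in M_h$ with $\|\lambda_h^*-\lambda\|_{L^1(\Gamma_K)}=o(h^{1/2})$.*

(ii) *The element $\lambda_h^0$ of $M_h$ with the least $L^2$-norm satisfies $\|\lambda_h^0-\lambda\|_{L^2(\Gamma_K)}=o(h^{1/4})$. In particular, $\lambda_h^0\to\lambda$ strongly in $L^p(\Gamma_K)$ for every $p<\infty$.*

(iii) *If $|\lambda|\le\theta<1$ a.e. on an interval $I\subset\Gamma_K$, then for small $h$ we have $u_{h,t}=0$ on every edge of $\Gamma_K$ whose distance from $\Gamma_K\setminus I$ exceeds $3h$.*

*Proof.* For $\phi\in H^{1/2}(\Gamma_K)$, (1.3) and (1.4) give $\sum_i(\operatorname{osc}_i\phi)^2=o(h^2)$. This applies to $g$ and to $q=-T_t(u)$. Together with (3.4) it yields $\sum_i\eta_i^2=o(h^2)$. Since $N=O(h^{-1})$,

$$\max_i\eta_i=o(h),\qquad\sum_i\eta_i=o(h^{1/2}).$$

Now (i) follows from Lemma 4.1.

To prove (ii), put $\psi=\lambda/g=q/g^2$. This function is bounded and belongs to $H^{1/2}(\Gamma_K)$, being a Lipschitz function of $(q,g)$. As $\|\lambda_h^0\|_{L^2}\le\|\lambda_h^*\|_{L^2}$,

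$$\|\lambda_h^0-\lambda\|_{L^2}^2\le2\|\lambda_h^*-\lambda\|_{L^1}-2\int_{\Gamma_K}\psi\,(g\lambda_h^0-q)\,ds .$$

The last integral equals

$$\sum_i\int_{\Gamma_K}(\psi-\bar\psi_i)\varphi_i\,(g\lambda_h^0-q)\,ds+\sum_i\bar\psi_ir_i .$$

Its absolute value is at most $C\sum_i(\operatorname{osc}_i\psi+|r_i|)=o(h^{1/2})$. This gives the $L^2$-estimate. Convergence in $L^p$ follows from $|\lambda_h^0-\lambda|\le2$.

In (iii), every node with $\omega_i\subset\bar I$ has $d_i\ge(1-\theta)g_0$, and so is loose for small $h$. The edges in question are therefore inner. On them $|\lambda_h^*|\le(1+\theta)/2<1$ by (4.5), which forces $u_{h,t}=0$. ∎

**Remark 4.1.** A selection of the multiplier is necessary. On each edge from (iii), add to $g\lambda_h^*$ the quadratic Legendre polynomial of that edge multiplied by $(1-\theta)g_0/2$. By (3.3) this produces other elements of $M_h$, and they stay at a positive $L^1$-distance from $\lambda$.

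**Remark 4.2.** The least-norm multiplier can be found from $u_h$ alone, since $\int g\lambda_h\varphi_i\,ds=L(\varphi_it)-a(u_h,\varphi_it)$. We do not claim that the exponents in Theorem 4.1 are optimal, and we do not know whether the assumption $u\in H^2$ can be weakened.

## 5. EXAMPLES

We show that the logarithm in Theorem 2.1 and the lower bound on $g$ in Theorem 4.1 cannot be omitted. Let

$$\Omega=(-1,2)\times(0,1),\qquad\Gamma_K=(0,1)\times\{0\},\qquad a(u,v)=\int_\Omega\varepsilon(u):\varepsilon(v)\,dx .$$

Let $\Gamma_u$ be the upper side, $\Gamma_0=\emptyset$ and $P=0$. On $\Gamma_K$ we have $v_t=v_1$. The *uniform triangulation* consists of squares of side $h=1/N$ cut by parallel diagonals. In this section $h$ denotes that side.

Suppose that $u\in(H^2(\Omega))^2\cap K$ has zero traction on $\partial\Omega\setminus\Gamma_u$ and that $j(u)=0$. For $F=-\operatorname{div}\varepsilon(u)$ we have $L(v)=a(u,v)$. Hence $u$ is the solution, $\lambda=0$ and $\Psi=j$.

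**Theorem 5.1.** *Let $0<\alpha<1/2$, and let $\rho(h)>0$ tend to zero as $h\to0_+$. There exist $F\in(L^2(\Omega))^2$ and $0\le g\in C^{0,\alpha}(\bar\Gamma_K)$ such that $u\in(H^2(\Omega))^2$ and*

$$\|u-u_h\|_1\ge\rho(h)\,h|\log h|^{1/2}$$

*on a sequence of uniform triangulations with $h\to0$.*

*Proof.* Fix $\gamma>0$ with $\alpha(1+\gamma)\le\frac12-4\gamma$. Fix $\chi\in C_0^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. For $k=1,2,\dots$ take a small $h=h_k$ and put

$$\delta=h^\gamma\le\tfrac1{16},\qquad\ell=|\log\delta|,\qquad M=\lceil h^{2\gamma-1}\rceil,\qquad m=2^{-k}(\ell/M)^{1/2}.$$

Since $Mh/\delta=O(h^\gamma)$, we can choose $h_k$ so small that there are midpoints $y_1,\dots,y_M$ of edges on $\Gamma_K$ for which the intervals $[y_i-h/\delta,\,y_i+h/\delta]$ are disjoint and lie in $(2^{-k},2^{1-k})$. We require in addition that

$$2^kh_k^\gamma|\log h_k|\to0,\qquad2^k\rho(h_k)\to0. \tag{5.1}$$

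With $R_i=|x-(y_i,0)|$, define

$$U_k(x)=m\sum_{i=1}^M(x_1-y_i)\,\chi\big(\ell^{-1}\log(R_i/h)\big),\qquad u=\Big(\sum_kU_k,\ 0\Big).$$

All the summands have disjoint supports. The $i$-th summand of $U_k$ is supported in $\delta h\le R_i\le h/\delta$, and its second derivatives are bounded by $Cm/(\ell R_i)$. Thus $\|U_k\|_2^2\le CMm^2/\ell=C4^{-k}$, and $u\in(H^2(\Omega))^2$. The traction vanishes on $x_2=0$, because $u_2=0$ and $u_1$ is even in $x_2$.

Let $Z$ be the union, over all $k$ and $i$, of the intervals $(y_i-\delta h,\,y_i+\delta h)$. Put $g=\operatorname{dist}(x_1,\mathbb R\setminus Z)^\alpha$. Then $g\in C^{0,\alpha}$ and $j(u)=0$, so $u$ is the solution.

Let $h=h_k$ with $k$ large, and let $\beta_i$ be the slope of $u_{h,t}$ on the edge containing $y_i$. For $|x_1-y_i|\le\delta h/2$ we have $g\ge(\delta h/2)^\alpha$. The integral of $|u_{h,t}|$ over this interval is at least $|\beta_i|(\delta h)^2/4$. By Theorem 2.1,

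$$c\,(\delta h)^{2+\alpha}\sum_i|\beta_i|\le j(u_h)=\Psi(u_h)\le Ch^2|\log h| .$$

Since $Mm\ge2^{-k}h^{\gamma-1/2}$, the choice of $\gamma$ and (5.1) give

$$\frac1{Mm}\sum_i|\beta_i|\le C2^kh^\gamma|\log h|\to0 .$$

Hence, for large $k$, at least $M/2$ indices satisfy $|\beta_i|\le m/2$.

On $E_i=[y_i+h/4,\,y_i+h/2]$ the function $u_t$ is affine with slope $m$. By the trace theorem,

$$C\|u-u_h\|_1^2\ge\sum_i|u_t-u_{h,t}|^2_{1/2,E_i}=\frac{h^2}{16}\sum_i(m-\beta_i)^2\ge cMm^2h^2=c\gamma\,4^{-k}h^2|\log h| .$$

The assertion follows from (5.1). ∎

**Remark 5.1.** As $C^{0,\alpha}\subset H^{1/2}$ for $\alpha>1/2$, Theorems 2.2 and 5.1 show that $1/2$ is the critical Hölder exponent of $g$ for the estimate $O(h)$.

**Theorem 5.2.** *Let $g=\min(x_1,1-x_1)$. There exist $F\in(L^2(\Omega))^2$ and a regular sequence of triangulations satisfying* (H1) *and* (H2)*, for which $\lambda=0$, while each $M_h$ consists of a single function $\lambda_h$ with $|\lambda_h|=1$ a.e. on $\Gamma_K$.*

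*Proof.* Let $N$ be a multiple of four, and write $x_i=ih$ for the nodes on $\Gamma_K$. Call a triangulation *admissible* if it coincides with the uniform one in the bottom row $0<x_2<h$. Let $W_h$ be the space of continuous piecewise linear functions on $\Gamma_K$. On $W_h$, $j(w)=\int_0^1g|w|\,dx$ is a norm.

Let $w^0\in W_h$ have the nodal values $(1-N)^i$. It changes sign exactly at the points $x_i+h^2$. Extend $s=\operatorname{sign}w^0$ with period $2h$, and put $b(w)=\int_0^1gsw\,dx$.

*1. A small displacement that generates the functional $b$.* Let $\pi(x)=x(h-x)/2$ on $[0,h]$ and $\pi(x+h)=-\pi(x)$. The function $\sigma(x)=\pi(x-h^2)-\pi(-h^2)$ has period $2h$, satisfies $\sigma''=s$, and vanishes at $0,\frac12,1$. Its nodal values, and its integrals over subintervals of $[0,1]$, are $O(h^3)$. Set

$$G(x)=g(x)\sigma(x)-2\int_0^xg'\sigma\,dy .$$

Then $G'=g\sigma'-g'\sigma$ is continuous and $G''=gs$. Both $G$ and $G'$ vanish at $0$ and $1$; for $G(1)$ we use that $\frac12$ is a period of $\sigma$. Moreover, $|G(x_i)|\le Ch^3$. Denoting by $[w']_i$ the jump of $w'$ at $x_i$, we obtain

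$$b(w)=\sum_{i=1}^{N-1}G(x_i)[w']_i\qquad\forall w\in W_h. \tag{5.2}$$

For $v\in V_h$, the jump $[v_t']_i$ is the sum of the jumps of $\partial v_1/\partial x_1$ across the two interior edges issuing from $x_i$. Across such an edge $E$, with unit normal $\nu$, the jump of $\nabla v$ has the form $\zeta\otimes\nu$. The jump of $\varepsilon(v)\nu$ is then $\frac12(\zeta+(\zeta\cdot\nu)\nu)$, which determines $\zeta$ linearly.

If $\Theta$ is a smooth field supported near the midpoint of $E$, Green's formula shows that $a(\Theta,v)$ is, up to sign, the product of the latter jump with $\int_E\Theta\,ds$. So any linear function of $\zeta$ can be written as $a(\Theta,v)$. Making this choice for unit mesh size and scaling, we find smooth fields $\Theta_i$, compactly supported in $(x_{i-1},x_{i+1})\times(0,h)$, such that

$$a(\Theta_i,v)=[v_t']_i\quad\forall v\in V_h,\qquad\|\Theta_i\|_2\le Ch^{-2}.$$

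By (5.2), the field $z_h=\sum_iG(x_i)\Theta_i\in(C_0^\infty(\Omega))^2$ satisfies, on every admissible triangulation,

$$a(z_h,v)=b(v_t)\quad\forall v\in V_h,\qquad\|z_h\|_2\le Ch^{1/2}. \tag{5.3}$$

*2. Loads for which no node sticks.* If $w\in W_h$ and $b(w)=j(w)$, then $sw\ge0$. Hence $w$ vanishes at all the points $x_i+h^2$ in $\Gamma_K$, and $w$ is a multiple of $w^0$. By compactness of the unit sphere of $W_h$, there exist $\vartheta_h\in(0,1]$ and $c_h>0$ such that

$$j(w)\le(1+\vartheta_h)b(w)\quad\Longrightarrow\quad\min_i|w(x_i)|\ge c_h\,j(w). \tag{5.4}$$

Take an admissible triangulation and a field $y\in V_h$ vanishing on $\Gamma_K$. Consider the load $L=a(y+(1+\vartheta_h)z_h,\cdot)$. By (5.3), $u_h-y$ minimizes

$$\tfrac12\|v\|_a^2-(1+\vartheta_h)b(v_t)+j(v)$$

over $K_h$. Testing with a small positive multiple of $\sum_iw^0(x_i)\varphi_it$, we see that the minimum is at most $-c_h'<0$, where $c_h'$ depends only on $h$. So $w=u_{h,t}$ satisfies

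$$j(w)+c_h'\le(1+\vartheta_h)b(w)\le2j(w).$$

By (5.4), all its nodal values are at least $c_hc_h'$ in absolute value.

Adding $a(z,\cdot)$ to the load changes $u_h$ by at most $\|z\|_a$ in the energy norm. By the trace theorem there is therefore $\delta_h>0$, depending only on $h$, such that for $\|z\|_a\le\delta_h$ all nodal values of $u_{h,t}$ remain non-zero.

*3. The data.* Choose $h_k\le4^{-k}$ successively so small that, for all $l<k$,

$$2\|z_{h_k}\|_a\le2^{l-k-1}\delta_{h_l},\qquad z_{h_l}=0\ \text{ for }x_2<3h_k .$$

Put $u=\sum_k(1+\vartheta_{h_k})z_{h_k}$. By (5.3), $u\in(H_0^2(\Omega))^2$. Thus $u$ is the solution for $F=-\operatorname{div}\varepsilon(u)$, and $\lambda=0$.

The $k$-th triangulation begins with the uniform bottom row of step $h_k$. Above that row we halve the step from one row to the next a number of times, and then continue uniformly. The transition takes place below the height $3h_k$, and the resulting family is regular. We halve so many times that the interpolant $y$ of the smooth field $\sum_{l<k}(1+\vartheta_{h_l})z_{h_l}$ has energy error at most $\delta_{h_k}/2$. Then

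$$\|u-y-(1+\vartheta_{h_k})z_{h_k}\|_a\le\delta_{h_k}.$$

By Step 2, $u_{h,t}$ has no zero nodal value. Hence $gu_{h,t}\ne0$ a.e., and $M_h=\{\operatorname{sign}u_{h,t}\}$. ∎

**Remark 5.2.** This example satisfies all assumptions of [1], Theorem 4.1. Under those assumptions alone, weak convergence cannot be replaced by strong convergence for any choice of the multipliers.

## References

[1] J. Haslinger, M. Tvrdý: Approximation and numerical solution of contact problems with friction. Apl. Mat. 28 (1983), 55–71.

[2] G. Drouet, P. Hild: Optimal convergence for discrete variational inequalities modelling Signorini contact in 2D and 3D without additional assumptions on the unknown contact set. SIAM J. Numer. Anal. 53 (2015), 1488–1507.

[3] F. Chouly: An adaptation of Nitsche's method to the Tresca friction problem. J. Math. Anal. Appl. 411 (2014), 329–339.

[4] B. Yang, E. T. Chung: An optimally convergent and locking-free multiplier method for Signorini–Tresca frictional contact based on strongly symmetric staggered discontinuous Galerkin. arXiv:2612.10387 (2026).

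[5] R. S. Falk: Error estimates for the approximation of a class of variational inequalities. Math. Comp. 28 (1974), 963–971.

[6] S. Hüeber, B. I. Wohlmuth: An optimal a priori error estimate for nonlinear multibody contact problems. SIAM J. Numer. Anal. 43 (2005), 156–173.

[7] O. Steinbach, B. Wohlmuth, L. Wunderlich: Trace and flux a priori error estimates in finite element approximations of Signorini-type problems. IMA J. Numer. Anal. 36 (2016), 1072–1095.

[8] F. Ben Belgacem: Numerical simulation of some variational inequalities arisen from unilateral contact problems by the finite element methods. SIAM J. Numer. Anal. 37 (2000), 1198–1216.

[9] A. H. Schatz, J. Wang: Some new error estimates for Ritz–Galerkin methods with minimal regularity assumptions. Math. Comp. 65 (1996), 19–27.

[10] J. A. Nitsche, A. H. Schatz: Interior estimates for Ritz–Galerkin methods. Math. Comp. 28 (1974), 937–958.

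[11] C. Christof, C. Haubner: Finite element error estimates in non-energy norms for the two-dimensional scalar Signorini problem. Numer. Math. 145 (2020), 513–551.

**Summary**

The plane Signorini problem with a given friction is approximated by linear finite elements, the friction functional being evaluated exactly. For solutions in $H^2$ and an arbitrary bounded friction bound, the energy error is $O(h|\log h|^{1/2})$, and this rate is sharp. It improves to $O(h)$ for Lipschitz coefficients and a friction bound in $H^{1/2}$. Suppose moreover that the friction bound is bounded away from zero and that the contact boundary is one segment, separated from the parts with prescribed displacements, with edges of length comparable with $h$. Then the discrete multiplier of least norm converges strongly in $L^2$, with error $o(h^{1/4})$. Without the lower bound on the friction bound, strong convergence may fail for every choice of multipliers.
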